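# Adaptive estimation of high-dimensional Hawkes networks with unknown link functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for recovering a nonlinear Hawkes network usually assume that its link functions are known. We determine what can be learnt when the links are unknown, bounded, monotone and Lipschitz. Consider a network with $K$ nodes and bounded in-degree, observed over a period of length $T$. We give a polynomial-time algorithm that estimates all the interaction functions, up to one monotone transformation per node, at the supremum-norm rate $(\log(KT)/T)^{\beta/(2\beta+1)}$, adaptively in the smoothness $\beta\le1$. This is the minimax rate for known links. In particular, the signed connectivity graph is recovered from an observation time of order $\log K$. The interactions may be strong, the out-degrees are arbitrary, and no mixing or restricted eigenvalue condition is imposed. We also obtain graph recovery in dense networks. In contrast, the minimax rate for the interaction functions up to a scale factor is $\log\log T/\log T$, already for two nodes and infinitely smooth links.

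## 1 Introduction

Multivariate Hawkes processes are used to infer, from event times, which components of a system excite or inhibit which others. In the nonlinear model (Brémaud and Massoulié, 1996), the counting process $N=(N^1,\dots,N^K)$ has intensities

$$
\lambda^k_t=\phi_k\Big(\sum_{l=1}^K\int_{[t-1,t)}h_{lk}(t-t')\,dN^l_{t'}\Big),\qquad k=1,\dots,K. \tag{1}
$$

Here a known bound on the memory serves as the time unit, and the background rate is absorbed into the *link function* $\phi_k$. The *interaction function* $h_{lk}:(0,1]\to\mathbb R$ describes the influence of node $l$ on node $k$. The pairs with $h_{lk}\ne0$ form the *connectivity graph*.

Statistical theory for (1) almost always takes the links as given. For fixed $K$, posterior concentration was established by Donnet et al. (2020) and Sulem et al. (2024). Sparse and high-dimensional estimation was studied by Hansen et al. (2015), Chen et al. (2017), Cai et al. (2024) and Rousseau et al. (2025). The last of these works obtains nearly optimal $L_1$ rates for linear processes with bounded in-degree, under conditions on both incoming and outgoing interactions. Linkerhägner et al. (2026) recover the graph in time of order $\log K$ for weakly interacting linear processes with a known exponential kernel. Mossel and Sridhar (2026) recover the undirected graph of a non-stationary linear process in polylogarithmic time, using the jump of the kernels at lag zero. An unknown link was considered by Wang et al. (2016), for kernels of known shape and with a guarantee on the fit rather than on the graph.

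Our starting point is an experiment of Sulem et al. (2022, Simulation 6). They ran a variational Bayes algorithm built for the sigmoid link on data generated with other links. It found the graph and the signs of the interactions, but not their magnitudes. Their theory covers known links and fixed $K$, and they leave open both the regime $K\to\infty$ and the behaviour of thresholding in dense networks. We show that the split they observed reflects a property of the statistical problem. Our contributions are the following.

- **Graph, signs and rankings can be learnt at the known-link rate.** A polynomial-time estimator of all the functions $\phi_k\circ h_{lk}-\phi_k(0)$ attains the minimax rate for known links, without logarithmic loss, in networks of bounded in-degree (Theorem 2 and Proposition 4). To our knowledge, no published graph recovery guarantee allows unknown links. Fitting a fixed link can create false edges (Proposition 1).
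- **Sparsity is not needed for graph recovery.** If the total incoming and outgoing strengths are bounded, a time of order $\log K$ still suffices (Theorem 5).
- **Magnitudes can be learnt only logarithmically fast.** The minimax rate for the normalised interaction functions is $\log\log T/\log T$ (Theorem 6).

The algorithm uses several existing ideas. Its inner step is an online relative of the Isotron (Kalai and Sastry, 2009; Kakade et al., 2011), whose regret interpretation is due to Hu et al. (2024). It predicts by solving a scalar equation, as in defensive forecasting (Vovk et al., 2005), and places exponential weights on the nodes, as in Klivans and Meka (2017). Learning a graph from dynamics without mixing follows the approach of Bresler et al. (2018). Windows with a single event appear as a proof device in Donnet et al. (2020) and Rousseau et al. (2025).

These tools give only a slow prediction rate, and two further arguments are needed. First, after finding some parents of a node, we keep only the times at which they have been silent. This is suggested by the local excursions and repeated thresholding of Sulem et al. (2022). At such times the model has the same form with a smaller signal, so constant relative accuracy at each step yields the fast rate. Second, a predictor may imitate a parent by using that parent's children. A coupling shows that this imitation is delayed, and hence small in an exponentially weighted norm of the type introduced by Bielecki (1956).

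**Outline.** Section 2 presents the model and Section 3 the algorithm. The results are stated in Section 4 and discussed in Section 5. All proofs are in Appendix A.

**Notations.** We write $[K]=\{1,\dots,K\}$ and $\tau=\log(KT)$, and assume $K\ge2$, $T\ge6$. For $v:(0,1]\to\mathbb R$ we use the usual norms $\|v\|_1,\|v\|_2,\|v\|_\infty$ and, for $\gamma\ge0$,

$$\|v\|_{(\gamma)}^2=\int_0^1e^{-2\gamma u}v(u)^2\,du .$$

Thus $\|v\|_{(\gamma)}\le\|v\|_2\le e^\gamma\|v\|_{(\gamma)}$. For $0<\beta\le1$, $\mathcal H(\beta,L_0)$ is the class of functions with $|v(u)-v(u')|\le L_0|u-u'|^\beta$. A *histogram* of size $J$ is a function constant on each bin $\mathcal B_j=((j-1)/J,j/J]$. For a finite set $\pi\subset(0,1]$, $|\pi|$ is its size and $\langle v,\pi\rangle=\sum_{u\in\pi}v(u)$. Finally, $\sigma(x)=(1+e^{-x})^{-1}$.

## 2 Hawkes processes with unknown links

### 2.1 The model and the response functions

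We observe $N$ on $[0,T]$. The initial configuration on $[-1,0)$ is finite and otherwise arbitrary; it is taken empty in the lower bounds. Let $P_k=\{l:h_{lk}\ne0\}$ be the set of parents of $k$. Fix $\Lambda,B\ge2$, $\kappa\in(0,1]$ and an integer $s\ge1$. We always assume:

**(H0)** For each $k$, the link $\phi_k:\mathbb R\to[0,\Lambda]$ is non-decreasing and $\Lambda$-Lipschitz, $\phi_k(0)\ge1/\Lambda$, and $\sum_l\|h_{lk}\|_\infty\le B$.

Each theorem uses one of the following additional conditions.

**(H1)** For each $k$, $|P_k|\le s$, and $|\phi_k(x)-\phi_k(0)|\ge\kappa|x|$ for $|x|\le B$.

**(H2)** For each $k$, $\phi_k\ge1/\Lambda$, and $\phi_k'(x)\ge\kappa e^{-|x|}$ for almost every $x$.

The constants $\Lambda$ and $B$ may be large, so these are not weak interaction conditions. By monotonicity, the inequality in (H1) holds for some $\kappa$ as soon as the slope of $\phi_k$ is bounded below near zero. This covers sigmoid links, and clipped ReLU, softplus and exponential links whose resting rate lies strictly inside their range. The links may differ between nodes, and may have kinks, flat parts and zeros.

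The *response function* of the pair $(l,k)$ is

$$r_{lk}(u)=\phi_k(h_{lk}(u))-\phi_k(0).$$

It is the change in the rate of $k$ caused by one isolated event of $l$ at lag $u$. Under (H1), $r_{lk}$ has the sign of $h_{lk}$ and

$$\kappa|h_{lk}|\le|r_{lk}|\le\Lambda|h_{lk}|. \tag{2}$$

Moreover, $r_{lk}(u)>r_{l'k}(u')$ implies $h_{lk}(u)>h_{l'k}(u')$. The responses therefore determine the graph, the signs and the active lags. For strictly increasing links they also determine the ranking of all influences on a node.

We measure the approximation and stochastic errors at resolution $J$ by

$$b_J=\max_k\sum_l\max_j\sup_{u,u'\in\mathcal B_j}|h_{lk}(u)-h_{lk}(u')|,\qquad \rho_J=\sqrt{J\tau/T}.$$

### 2.2 Fitting a fixed link

One might hope that a fit with the wrong link still targets the right graph. This fails even near the sigmoid. Consider the stationary network in which $N^1$ is a unit-rate Poisson process and $\lambda^2_t=\phi(n_1)$, where $n_l=N^l[t-1,t)$. The expected log-likelihood per unit time of the sigmoid model for node 2 is

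$$Q_\phi(\nu,a,b)=\mathbb E\big[\phi(n_1)\log\sigma(\nu+an_1+bn_2)-\sigma(\nu+an_1+bn_2)\big].$$

**Proposition 1.** *Let $\Theta$ be a compact neighbourhood of $(0,1,0)$. There is a smooth, compactly supported $\zeta$ such that, for all small $\varepsilon>0$, the link $\phi=\sigma+\varepsilon\zeta$ is positive and increasing, and every maximiser of $Q_\phi$ on $\Theta$ has $b\ne0$.*

The best sigmoid approximation thus contains a self-loop that is absent from the true graph.

## 3 An adaptive multi-step algorithm

Nodes are treated separately. Fix a target $k$ and write $\phi=\phi_k$, $h_l=h_{lk}$.

### 3.1 Windows and cells

Let $\xi^l_t\subset(0,1]$ be the set of lags of the events of $N^l$ in $[t-1,t)$, and let $\xi_t=(\xi_t^l)_l$. Then

$$\lambda^k_t=F^0(\xi_t),\qquad F^0(\xi)=\phi\Big(\sum_l\langle h_l,\xi^l\rangle\Big).$$

Node $l$ is *silent* in $\xi$ if $\xi^l=\emptyset$. We write $\xi^{-l}$ for $\xi$ with the events of $l$ deleted.

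A *block* is a time interval of length 3. A *run* consists of $M$ consecutive blocks. Let $I_i$ be the last unit interval of block $i$, open on the left, and let $I=\bigcup_iI_i$. For a set $\mathcal C$ of configurations, the empirical rate

$$\hat\lambda(\mathcal C)=\int_I\mathbf 1_{\mathcal C}(\xi_t)\,dN^k_t\Big/\int_I\mathbf 1_{\mathcal C}(\xi_t)\,dt$$

is truncated to $[0,\Lambda]$, with $0/0=0$. Given a set $S$ of selected nodes, we define:

- the cell $\mathcal C_0$, where all nodes of $S\cup\{k\}$ are silent;
- the cell $\mathcal C_{lj}$, where $\xi^l$ consists of one lag in $\mathcal B_j$ and all other nodes of $S\cup\{k\}$ are silent;
- the weight $\omega(\xi)$, equal to 1 if all nodes of $S$ are silent and $|\xi^k|\le1$, and to 0 otherwise.

### 3.2 Online estimation of the index and the inverse link

The inner step takes as inputs $S$, $J$, a scale $R>0$, a pilot value $p_0\in[0,\Lambda]$, a discount $\gamma\ge0$ and an integer $n\ge1$. Let $V$ be the set of histograms with $\|v\|_{(\gamma)}\le2R$, and put

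$$\langle v,\pi\rangle_n=\langle v,\pi\rangle\mathbf 1_{|\pi|\le n},\qquad U=2ne^\gamma\sqrt J\,R,\qquad H=2(2+\Lambda)U.$$

Then $|\langle v,\pi\rangle_n|\le U$ for $v\in V$. Divide $[0,\Lambda]$ into $G=\lceil T\rceil$ intervals of length $\Delta=\Lambda/G$. Let $\chi_g$ be the continuous function equal to $-2U$ to the left of the $g$-th interval, equal to $2U$ to its right, and affine on it.

**Algorithm 1 (deletion scores).** Start with $v_{1,l}=0$ and uniform probability vectors $\alpha_1$ on $[K]$ and $\alpha'_1$ on $[G]$. For $i=1,\dots,M$:

1. Define the index, the inverse link and the predictor by
$$X_i(\xi)=\sum_l\alpha_{i,l}\langle v_{i,l},\xi^l\rangle_n,\qquad \psi_i(p)=\frac{p-p_0}\Lambda+\sum_g\alpha'_{i,g}\chi_g(p),\qquad F_i=\psi_i^{-1}\circ X_i.$$
2. With $\mu_i(dt)=\mathbf 1_{I_i}(t)\,\omega(\xi_t)\,(dN^k_t-F_i(\xi_t)dt)$, compute the gains
$$a_{i,l}(v)=\int\langle v,\xi^l_t\rangle_n\,\mu_i(dt),\qquad a'_{i,g}=-\int\chi_g(F_i(\xi_t))\,\mu_i(dt).$$
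3. Let $v_{i+1,l}$ be the projection on $V$ of $v_{i,l}+4R^2(H\sqrt M)^{-1}\nabla a_{i,l}$. The gradient and projection are taken in the space of histograms with norm $\|\cdot\|_{(\gamma)}$.
4. With $\vartheta=H^{-1}\sqrt{\tau/M}$, set $\alpha_{i+1,l}\propto\alpha_{i,l}e^{\vartheta a_{i,l}(v_{i,l})}$ and $\alpha'_{i+1,g}\propto\alpha'_{i,g}e^{\vartheta a'_{i,g}}$.

For each $l\notin S$, output the histogram

$$\hat d_l(u)=\frac JM\sum_{i=1}^M\int_{I_i}\mathbf 1_{\mathcal C_{lj}}(\xi_t)\big[F_i(\xi_t)-F_i(\xi_t^{-l})\big]dt,\qquad u\in\mathcal B_j. \tag{3}$$

The predictor is well defined. Indeed, $\psi_i$ is continuous with slope at least $1/\Lambda$, and $\psi_i(0)\le-2U$, $\psi_i(\Lambda)\ge2U$, while $|X_i|\le U$. In particular, $\psi_i^{-1}$ is $\Lambda$-Lipschitz.

### 3.3 The multi-step procedure

The constants $\eta,\gamma,n,D,C_*$ below depend only on $(\Lambda,B,\kappa,s)$ and are specified in Appendix A.3.

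**Algorithm 2 (responses at resolution $J$).** Start with $S=\emptyset$ and $R=B$. While $R\ge6D\rho_J$, set $M=\lceil D^2J\tau/R^2\rceil$ and do the following.

1. Compute $p_0=\hat\lambda(\mathcal C_0)$ on the next $M$ blocks.
2. Run Algorithm 1 on the following $M$ blocks.
3. Add to $S$ every $l$ with $\|\hat d_l\|_{(\gamma)}>\eta R$, and then halve $R$.

Finally, using $\lfloor T/6\rfloor$ blocks in $(T/2,T]$, output

$$\hat r^J_{lk}(u)=\hat\lambda(\mathcal C_{lj})-\hat\lambda(\mathcal C_0),\qquad u\in\mathcal B_j,\quad l\in[K].$$

We run Algorithm 2 for every $k$ and every power of two $J\in[\gamma,T]$, and choose the resolution by the method of Lepski (1990). That is, $\hat r=\hat r^{\hat J}$, where $\hat J$ is the smallest such $J$ with

$$\max_{l,k}\|\hat r^J_{lk}-\hat r^{J'}_{lk}\|_\infty\le2C_*\rho_{J'}\quad\text{for all such }J'\ge J.$$

If $[\gamma,T]$ contains no power of two, we set $\hat r=0$.

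In one block, the bin counts of $\xi_t$ change $O(KJ)$ times on average. Each change requires $K+1$ inversions of $\psi_i$ by binary search. The updates take $O(K^2J+T)$ further operations, using cumulative sums for the gains $a'_{i,g}$. The expected total cost is therefore $O(K^3T^2)$ up to logarithmic factors. Unlike that of a search over parent sets, this exponent does not depend on $s$.

## 4 Theoretical properties

### 4.1 Sparse networks

**Theorem 2.** *Assume (H0) and (H1). There is $C=C(\Lambda,B,\kappa,s)$ such that, with probability at least $1-1/(KT)$,*

$$\max_{l,k}\|\hat r_{lk}-r_{lk}\|_\infty\le\epsilon_T:=C\min_{J\in\{1,2,4,\dots\}}\Big(b_J+\sqrt{\frac{J\log(KT)}T}\Big).$$

*If every $h_{lk}$ belongs to $\mathcal H(\beta,L_0)$ and $\log(KT)\le T$, then*

$$\epsilon_T\le C'\Big(\frac{\log(KT)}T\Big)^{\beta/(2\beta+1)},$$

*where $C'$ also depends on $L_0$. The estimator does not use the links, $\beta$ or $L_0$.*

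Combining this with (2) gives a version of the gap heuristic of Sulem et al. (2022) that is valid for unknown links and growing $K$.

**Corollary 3.** *On the event of Theorem 2, $\hat r_{lk}(u)$ has the sign of $h_{lk}(u)$ whenever $|h_{lk}(u)|>\epsilon_T/\kappa$. If every non-null $h_{lk}$ satisfies $\|h_{lk}\|_\infty\ge\theta>3\epsilon_T/\kappa$, then $\|\hat r_{lk}\|_\infty$ is at most $\epsilon_T$ off the graph and exceeds $2\epsilon_T$ on it.*

For histograms of a fixed dyadic size, the graph is thus recovered once $T\gtrsim\theta^{-2}\log(KT)$. The next result shows that knowing the links would not improve the rate in Theorem 2. It also shows that this observation time is optimal in order when $\log T\lesssim\log K$.

**Proposition 4.** *Let all nodes have the same known link, satisfying (H0) and (H1). There is $c>0$ such that, for all large $T$ and all $K$ with $\tau\le T$,*

$$\inf_{\tilde r}\ \sup_h\ \mathbb P\Big(\max_{l,k}\|\tilde r_{lk}-r_{lk}\|_\infty\ge c(\tau/T)^{\beta/(2\beta+1)}\Big)\ge\frac12 .$$

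*The supremum is over networks satisfying (H0) with one edge, whose interaction function lies in $\mathcal H(\beta,L_0)$. Moreover, if $K$ is large, $\theta\le B$ and $T\le c\theta^{-2}\log K$, every graph estimator fails with probability at least $1/2$ on some network whose only non-null interaction function is the constant $\theta$.*

### 4.2 Dense networks

**Theorem 5.** *Assume (H0), (H2) and $\max_l\sum_k\|h_{lk}\|_2^2\le B^2$. There is $C=C(\Lambda,B,\kappa)$ with the following property. Let $\theta\in(0,1]$ and $J$ satisfy*

$$b_J\le\theta/C,\qquad T\ge C\theta^{-4}\log^2(C/\theta)\,J\log(KT).$$

*Then one run of Algorithm 1 per node, followed by thresholding, returns with probability at least $1-1/(KT)$ a graph that has no false edge and contains every edge with $\|h_{lk}\|_2\ge\theta$.*

No bound on the degrees is required. Neither theorem needs a global excursion, that is, a time at which the whole network has been silent for one memory length.

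### 4.3 Magnitudes of the interactions

Multiplying $(h_{lk})_l$ by a positive constant can be compensated by rescaling $\phi_k$. We therefore consider the normalised interactions of node 1,

$$h^\circ_l=h_{l1}\big/\max_m\|h_{m1}\|_\infty .$$

**Theorem 6.** *Fix $K\ge2$, $\beta\in(0,1]$, $L_0>0$ and $\kappa\le1/20$. Let $\mathcal F$ be the class of networks satisfying (H0) and (H2), with all $h_{lk}\in\mathcal H(\beta,L_0)$ and $\max_l\|h_{l1}\|_\infty\ge1$. As $T\to\infty$,*

$$\inf_{\tilde h}\ \sup_{\mathcal F}\ \mathbb E\max_l\|\tilde h_l-h^\circ_l\|_\infty\asymp\frac{\log\log T}{\log T}.$$

*The lower bound holds even if the interaction functions are constant and $\phi_1$ is one of two fixed $C^\infty$ links.*

In the example behind the lower bound, an edge of strength $\delta$ and its sign are detected once $T\gtrsim\delta^{-2}\log(1/\delta)$. Its strength cannot be distinguished from $2\delta$ until $T\ge\exp\{c\,\delta^{-1}\log(1/\delta)\}$.

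## 5 Discussion

In the classes studied here, not knowing the links changes only the constants for estimating the responses. It makes the estimation of relative magnitudes logarithmically slow. Conclusions about the presence, sign, delay or ranking of interactions can therefore be drawn without choosing a link. Conclusions about their ratios can depend on that choice even for very long recordings.

The results have limits. The links are bounded, so ReLU and softplus are covered only after clipping. The constant obtained in Theorem 2 is doubly exponential in $s$, and we make no claim about the practical performance of Algorithm 2 with these tuning constants. We do not know whether the factor $\theta^{-4}$ in Theorem 5 can be improved in polynomial time. Finally, our procedure is not a variational posterior, and it remains open whether a variational method that learns the links attains the same guarantees.

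## Appendix A. Proofs

### A.1 Technical lemmas

We use the Poisson embedding of Brémaud and Massoulié (1996). Let $\Pi^1,\dots,\Pi^K$ be independent unit-intensity Poisson measures on $\mathbb R_+\times[0,\Lambda]$. The process $N^m$ keeps the points $(t,y)$ of $\Pi^m$ whose mark satisfies $y\le\lambda^m_t$. Let $\pi^m_t\supset\xi^m_t$ be the set of lags of all points of $\Pi^m$ in $[t-1,t)$.

Write $\mathbb E_i$ and $\mathbb P_i$ for conditioning on the past at the start of block $i$. For $t\in I_i$, the restrictions of the $\Pi^m$ to $[t-2,t)$ are independent of this past. The inputs of a run are known when it starts, and statements about a run are conditional on the past at that time.

We use two standard inequalities.

- *Azuma–Hoeffding.* If $Y_i$ is known at the end of block $i$ and $|Y_i|\le c$, then $|\sum_{i\le M}(Y_i-\mathbb E_iY_i)|\le Cc\sqrt{M\tau}$.
- *Bernstein* (van de Geer, 1995). If $\mathcal T$ is a predictable set with $\int_{\mathcal T}\lambda^k_tdt\le v$ almost surely, then $|\int_{\mathcal T}(dN^k_t-\lambda^k_tdt)|\le C(\sqrt{v\tau}+\tau)$.

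For a numerical constant $C$, each fails with probability at most $(KT)^{-10}$. The proof of each theorem uses fewer than $(KT)^9$ instances, counting all nodes, bins, steps and resolutions. We work on the event where all of them hold.

For a Poisson process $\pi$ of rate $\Lambda$ on $(0,1]$ and $n\ge0$, conditioning on $|\pi|$ gives

$$\mathbb E\big[\langle|v|,\pi\rangle^2\mathbf 1_{|\pi|>n}\big]\le\|v\|_2^2\,\mathbb E\big[|\pi|^2\mathbf 1_{|\pi|>n}\big]\le C(\Lambda)\,4^{-n}\|v\|_2^2. \tag{4}$$

**Lemma 7.** *Let $t\in I_i$.*

*(a) We have $\int_{I_i}\mathbf 1_{\mathcal C_{lj}}(\xi_{t'})dt'\le2/J$ and $\mathbb P_i(\xi_t\in\mathcal C_{lj})\le\Lambda/J$.*

*(b) Assume (H1) and $S\subset P_k$, and put $q=\Lambda^{-1}e^{-4(s+1)\Lambda}$. With $\mathbb P_i$-probability at least $q/J$, we have $\xi_t\in\mathcal C_{lj}$ and all nodes of $P_k\setminus\{l\}$ are silent in $\xi_t$.*

*Proof.* (a) Each event of $l$ contributes at most $1/J$ to the integral. Suppose that three events $x_1<x_2<x_3$ contribute, with $x_1$ and $x_3$ doing so at times $t_1,t_3\in I_i$. Each is then alone in its window, so $t_1\le x_2<t_3-1$. This is impossible. The second bound follows from $\xi^l_t\subset\pi^l_t$.

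(b) Consider the measures $\Pi^m$ for $m\in P_k\cup P_l\cup\{k,l\}$, of which there are at most $2s+2$. With probability at least $q/J$, they have exactly one point in total during $[t-2,t)$, and this point belongs to $\Pi^l$, has lag in $\mathcal B_j$ and has mark at most $1/\Lambda$. The intensity of $l$ at that point is $\phi_l(0)\ge1/\Lambda$, so the point is kept. ∎

**Lemma 8.** *Assume (H1), $S\subset P_k$ and $\sum_{l\notin S}\|h_l\|_1\le R'$. There is $C_1=C_1(\Lambda,s)$ such that, for all $l,j$ and $u\in\mathcal B_j$,*

$$|\hat\lambda(\mathcal C_0)-\phi(0)|\le C_1\big(R'+\sqrt{J\tau/M}\big),\qquad|\hat\lambda(\mathcal C_{lj})-\phi(h_l(u))|\le C_1\big(R'+b_J+\sqrt{J\tau/M}\big).$$

*Proof.* Both errors are at most $\Lambda$, so we may assume that $J\tau/M$ is below a small constant. Lemma 7 and Azuma's inequality then give

$$\int_I\mathbf 1_{\mathcal C_{lj}}(\xi_t)dt\ge qM/(2J).$$

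Put $Y_t=\min\{1,\sum_{m\notin S\cup\{l\}}\langle|h_m|,\pi^m_t\rangle\}$. When $\xi_t\in\mathcal C_{lj}$, we have $|\lambda^k_t-\phi(h_l(u))|\le\Lambda(b_J+Y_t)$. Since $Y_t$ is independent of $\pi^l_t$,

$$\mathbb E_i[\mathbf 1_{\mathcal C_{lj}}(\xi_t)Y_t]\le\Lambda^2R'/J.$$

By Lemma 7(a) and Azuma's inequality, $\int_I\mathbf 1_{\mathcal C_{lj}}(\xi_t)Y_tdt\le C(M/J)(R'+\sqrt{\tau/M})$. Bernstein's inequality with $v=2\Lambda M/J$ gives

$$\Big|\int_I\mathbf 1_{\mathcal C_{lj}}(\xi_t)(dN^k_t-\lambda^k_tdt)\Big|\le C\sqrt{M\tau/J}.$$

Dividing by the time spent in $\mathcal C_{lj}$ proves the second bound.

For the first, note that $\mathbb P_i(\xi_t\in\mathcal C_0)\ge e^{-(s+1)\Lambda}$. On $\mathcal C_0$ we have $|\lambda^k_t-\phi(0)|\le\Lambda Y_t$, where the sum defining $Y_t$ now runs over $m\notin S$. The same argument applies with $1/J$ replaced by 1. ∎

### A.2 Analysis of Algorithm 1

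In this subsection, constants depend only on $\Lambda$ and $B$. We assume (H0) and

$$\sum_{l\notin S}\|h_l\|_{(\gamma)}\le R,\qquad b_J\le R,\qquad|p_0-\phi(0)|\le\Lambda U. \tag{5}$$

Put $Z_i=\omega\cdot(F^0-F_i)$ and

$$\varepsilon=b_J+2^{-n}e^\gamma R+(ne^\gamma R)^{1/2}(J\tau/M)^{1/4}+(\tau/M)^{1/2}.$$

**Lemma 9.** *We have $\ \dfrac1M\displaystyle\sum_i\int_{I_i}\mathbb E_i[Z_i(\xi_t)^2]\,dt\le C\varepsilon^2$.*

*Proof.* **Step 1: a comparator for the link.** The function $y(x)=x-(\phi(x)-p_0)/\Lambda$ is non-decreasing and 1-Lipschitz. By (5), $|y(\bar x)|\le2U$ when $|\bar x|\le U$.

At each interior grid point $p'$, let $\chi^*(p')$ be $\sup\{y(x):\phi(x)\le p'\}$ truncated to $[-2U,2U]$, with $\sup\emptyset=-\infty$. Set $\chi^*(0)=-2U$ and $\chi^*(\Lambda)=2U$, and interpolate linearly. Then $\chi^*$ is non-decreasing, so it is a convex combination of the $\chi_g$.

Take $x\in\mathbb R$, $|\bar x|\le U$ and $p\in[0,\Lambda]$, and put

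$$z=\phi(x)-p,\qquad W=\bar x-(p-p_0)/\Lambda-\chi^*(p).$$

Suppose $z>\Delta$. The first grid point $p'>p$ is then interior and satisfies $p'<\phi(x)$. Every $x'$ with $\phi(x')\le p'$ lies below $x$, so

$$\chi^*(p)\le\chi^*(p')\le y(\bar x)+|x-\bar x|.$$

Hence $W\ge(\phi(\bar x)-p)/\Lambda-|x-\bar x|\ge z/\Lambda-2|x-\bar x|$.

If $z<-\Delta$, the last grid point $p'<p$ is interior and exceeds $\phi(x)$. This gives $\chi^*(p)\ge y(\bar x)-|x-\bar x|$, and so $W\le z/\Lambda+2|x-\bar x|$.

In both cases $zW\ge z^2/\Lambda-2|z||x-\bar x|$. Including the case $|z|\le\Delta$, we obtain, whenever $|W|\le6U$,

$$zW\ge\frac{z^2}{2\Lambda}-2\Lambda(x-\bar x)^2-6U\Delta-\Delta^2. \tag{6}$$

**Step 2: a comparator for the index.** Let $\bar h_l$ be the histogram of bin averages of $h_l$ for $l\notin S$, and let $\bar h_l=0$ for $l\in S$. By (5), $\sum_l\|\bar h_l\|_{(\gamma)}\le2R$. Hence $\bar h_l=\alpha^*_lv^*_l$ for a probability vector $\alpha^*$ and some $v^*_l\in V$.

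Put $X^*(\xi)=\sum_l\langle\bar h_l,\xi^l\rangle_n$, so that $|X^*|\le U$. Minkowski's inequality and (4) give, for $t\in I_i$,

$$\mathbb E_i\Big[\omega(\xi_t)\Big(\sum_l\langle h_l,\xi^l_t\rangle-X^*(\xi_t)\Big)^2\Big]\le C(b_J+2^{-n}e^\gamma R)^2. \tag{7}$$

**Step 3: regret.** At most two events of $N^k$ in $I_i$ have $\omega(\xi_t)=1$. Thus $\mu_i$ has total variation at most $2+\Lambda$, all gains lie in $[-H,H]$, and $\|\nabla a_{i,l}\|_{(\gamma)}\le H/(2R)$.

The following regret bounds hold for every sequence of such gains. Projected gradient ascent has regret at most $H\sqrt M$ against any $v\in V$ (Zinkevich, 2003). Exponential weights on $m$ experts have regret at most $\vartheta^{-1}\log m+\vartheta MH^2/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For $m=K$ or $m=G$, this is at most $\frac32H\sqrt{M\tau}$. Adding the three bounds gives

$$\sum_i\int W_i(\xi_t)\,\mu_i(dt)\le4H\sqrt{M\tau},\qquad W_i=X^*-X_i-\chi^*(F_i)+\sum_g\alpha'_{i,g}\chi_g(F_i).$$

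Clearly $|W_i|\le6U$. The identity $\psi_i(F_i)=X_i$ shows that

$$W_i=X^*-(F_i-p_0)/\Lambda-\chi^*(F_i).$$

The integrands are predictable, so $\mathbb E_i\int W_i\,d\mu_i=\int_{I_i}\mathbb E_i[W_i(\xi_t)Z_i(\xi_t)]dt$. By Azuma's inequality, the sum of these conditional expectations is at most $CU\sqrt{M\tau}$.

Apply (6) with $x=\sum_l\langle h_l,\xi^l_t\rangle$, $\bar x=X^*(\xi_t)$ and $p=F_i(\xi_t)$, and then use (7). Since $\Delta\le\Lambda/M$, the average in the lemma is at most

$$C\big[U\sqrt{\tau/M}+(b_J+2^{-n}e^\gamma R)^2+\tau/M\big]\le C\varepsilon^2.\qquad∎$$

For $l\notin S$, define the target of the score (3) by

$$d_l(u)=\frac JM\sum_i\int_{I_i}\mathbb E_i\Big[\mathbf 1_{\mathcal C_{lj}}(\xi_t)\big(F^0(\xi_t)-F^0(\xi_t^{-l})\big)\Big]dt,\qquad u\in\mathcal B_j.$$

It vanishes if $l\notin P_k$. Lemma 9 does not directly control $\hat d_l-d_l$. The configuration $\xi_t^{-l}$ contains the reactions to an event that has been deleted, and it may be very unlikely under the true law. The next lemma deals with this.

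**Lemma 10.** *There is $C_2=C_2(\Lambda,B)\ge1$ such that the following hold for all $l\notin S$.*

*(a) If $J\ge\gamma>0$, then $\|\hat d_l-d_l\|_{(\gamma)}\le C_2\big(R/\gamma+e^{\Lambda|S|}\varepsilon\big)$.*

*(b) If $\gamma=0$, all links are at least $1/\Lambda$ and $\sum_m\|h_{lm}\|_2^2\le B^2$, then $\|\hat d_l-d_l\|_2\le C_2e^{\Lambda|S|}\varepsilon$.*

*Proof.* By Lemma 7(a), (3) is an average of $M$ terms bounded by $2\Lambda$. Replacing them by their conditional expectations costs at most $C\sqrt{\tau/M}$, uniformly in $u$.

Fix $i$ and $t\in I_i$, and put $\varsigma^2=\mathbb E_i[Z_i(\xi_t)^2]$. On $\mathcal C_{lj}$ we have $\omega(\xi)=\omega(\xi^{-l})=1$. It therefore suffices to bound the histograms $A$ and $A'$ with values

$$A_j=J\,\mathbb E_i\big[\mathbf 1_{\mathcal C_{lj}}(\xi_t)|Z_i(\xi_t)|\big],\qquad A'_j=J\,\mathbb E_i\big[\mathbf 1_{\mathcal C_{lj}}(\xi_t)|Z_i(\xi_t^{-l})|\big],$$

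and to average over $i$ and $t$. By Lemma 9, the average of $\varsigma$ is at most $C\varepsilon$.

The Cauchy–Schwarz inequality and Lemma 7(a) give $A_j^2\le\Lambda J\,\mathbb E_i[\mathbf 1_{\mathcal C_{lj}}(\xi_t)Z_i(\xi_t)^2]$. The cells $\mathcal C_{lj}$, $j\in[J]$, are disjoint, so $\|A\|_2\le\sqrt\Lambda\,\varsigma$.

**Two auxiliary processes.** Let $S'=S\cup\{k,l\}$. Construct $N^\circ$ like $N$, after removing all points of $\Pi^m$, $m\in S'$, in $[t-1,t)$. Construct $N^u$ like $N^\circ$, but with one forced event of $l$ at time $t-u$, to which the other nodes react. Let $\xi^\circ$ and $\xi^u$ be their configurations at time $t$, the forced event being omitted from $\xi^u$. Both are independent of the removed points.

If $\xi_t\in\mathcal C_{lj}$ and $\xi^l_t=\{u\}$, then $u\in\pi^l_t$ and $\xi_t^{-l}=\xi^u$. Summing over the points of $\pi^l_t$ and using Campbell's formula, we get

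$$A'_j\le\Lambda J\int_{\mathcal B_j}\mathbb E_i|Z_i(\xi^u)|\,du. \tag{8}$$

Moreover, $\xi_t=\xi^\circ$ when there is no point to remove. This event has probability $e^{-\Lambda|S'|}$ and is independent of $\xi^\circ$. Hence

$$\mathbb E_i[Z_i(\xi^\circ)^2]\le e^{\Lambda(|S|+2)}\varsigma^2. \tag{9}$$

**Proof of (a).** The processes $N^u$ and $N^\circ$ agree before $t-u$. For $t'\in(t-u,t)$, let $\delta(t')$ be the maximum, over $m\notin S'$, of the expected absolute difference of their intensities at node $m$. Since they are driven by the same Poisson measures, $\delta(t')$ also bounds the mean rate of disagreeing events at each such node. By (H0),

$$\delta(t')\le\Lambda B\Big(1+\int_{t-u}^{t'}\delta\Big).$$

Gronwall's lemma gives $\delta\le\Lambda Be^{\Lambda B}$. This bound involves no out-degree.

All disagreeing events have lag less than $u$. Put

$$w=\sum_m\alpha_{i,m}|v_{i,m}|+\sum_{m\notin S}|h_m|,$$

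so that $\|w\|_{(\gamma)}\le3R$. We have $\omega(\xi^u)=\omega(\xi^\circ)=1$, and both $\phi$ and $\psi_i^{-1}$ are $\Lambda$-Lipschitz. Using (4) to remove the truncation in $X_i$, we obtain

$$\mathbb E_i|Z_i(\xi^u)-Z_i(\xi^\circ)|\le C\int_0^uw+C2^{-n}e^\gamma R.$$

Extend $w$ by zero beyond 1. Together with (8) and (9), this gives

$$A'(u)\le Ce^{\Lambda|S|}\varsigma+C2^{-n}e^\gamma R+C\int_0^{u+1/J}w.$$

The function $u\mapsto e^{-\gamma u}\int_0^uw$ is the convolution on $\mathbb R_+$ of $e^{-\gamma u}w(u)$ with $e^{-\gamma u}$. By Young's inequality, its $L_2(\mathbb R_+)$ norm is at most $3R/\gamma$. The shift by $1/J$ costs a factor $e^{\gamma/J}\le e$. This proves (a).

**Proof of (b).** Regard the intensities $\lambda^{u,m}$ and $\lambda^{\circ,m}$, $m\notin S'$, as functionals of the same path of these nodes. At time $t'\in(t-u,t)$ they differ by at most $\Lambda|h_{lm}(t'-t+u)|$. Let $\mathcal L$ be the likelihood ratio of the two laws. The point process likelihood formula gives

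$$\mathcal L^2=\mathcal L'\exp\Big(\sum_{m\notin S'}\int_{t-u}^t\frac{(\lambda^{u,m}-\lambda^{\circ,m})^2}{\lambda^{\circ,m}}\Big)\le\mathcal L'e^{\Lambda^3B^2},$$

where $\mathcal L'$ is the likelihood ratio for the bounded intensities $(\lambda^{u,m})^2/\lambda^{\circ,m}$ and has mean one. By Cauchy–Schwarz and (9), $\mathbb E_i|Z_i(\xi^u)|\le Ce^{\Lambda|S|}\varsigma$. Now apply (8). ∎

### A.3 Proof of Theorem 2

**The score detects parents.** Suppose that $S\subset P_k$, $l\notin S$ and $u\in\mathcal B_j$. If $|h_l(u)|>b_J$, then $h_l$ has constant sign on $\mathcal B_j$. Since $\phi$ is monotone, the integrand defining $d_l(u)$ never has the opposite sign. On the event of Lemma 7(b), its absolute value is at least $\kappa(|h_l(u)|-b_J)$. Therefore $|d_l|\ge q\kappa(|h_l|-b_J)$ everywhere, and

$$\|d_l\|_{(\gamma)}\ge q\kappa\big(\|h_l\|_{(\gamma)}-b_J\big). \tag{10}$$

**Constants.** Set $\eta=q\kappa/(8s)$ and $\gamma=2C_2/\eta$. Choose an integer $n\ge C_1$, and then $D\ge\max(B,4s)$, such that

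$$C_2e^{\Lambda s}2^{-n}e^\gamma\le\eta/4,\qquad C_2e^{\Lambda s}\big(2/D+\sqrt{ne^\gamma/D}\big)\le\eta/4.$$

A step at scale $R$ uses time $6M\le12D^2J\tau/R^2$. These durations are bounded by a geometric series, and $R\ge6D\rho_J$ throughout the loop. The loop therefore uses time at most

$$\frac43\cdot\frac{12D^2J\tau}{36D^2\rho_J^2}<\frac T2 .$$

**A fixed resolution.** Suppose that $\gamma\le J\le T$ and $b_J\le\rho_J$. We show by induction that Algorithm 2 maintains

$$S\subset P_k,\qquad\sum_{l\notin S}\|h_l\|_{(\gamma)}\le R. \tag{11}$$

This holds initially by (H0). Assume that it holds at the start of a step. During that step, $b_J\le R/D$ and $\sqrt{J\tau/M}\le R/D$. Lemma 8 with $R'=e^\gamma R$ gives

$$|p_0-\phi(0)|\le2C_1e^\gamma R\le\Lambda U.$$

Thus (5) holds. Lemma 10(a) and the choice of constants give

$$\max_{l\notin S}\|\hat d_l-d_l\|_{(\gamma)}\le\eta R.$$

A non-parent has $d_l=0$ and is not selected. If $\|h_l\|_{(\gamma)}>R/(2s)$, then (10) gives $\|d_l\|_{(\gamma)}>q\kappa R/(4s)=2\eta R$, so $l$ is selected. At most $s$ parents remain, each with norm at most $R/(2s)$. This proves (11) with $R/2$ in place of $R$.

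When the loop stops, $R<6D\rho_J$. Apply Lemma 8 to the final run, with $R'=6De^\gamma\rho_J$ and $M\ge T/12$. For a constant $C_*=C_*(\Lambda,B,\kappa,s)$, we obtain

$$\max_{l,k}\|\hat r^J_{lk}-r_{lk}\|_\infty\le C_*\rho_J. \tag{12}$$

**Adaptation.** Let $J_*$ be the smallest power of two with $J_*\ge\gamma$ and $b_{J_*}\le\rho_{J_*}$. Either $J_*<2\gamma$, or $b_{J_*/2}>\rho_{J_*/2}$. Since $b_J$ is non-increasing along powers of two, in both cases

$$\rho_{J_*}\le\sqrt{2\gamma}\,\min_J(b_J+\rho_J).$$

If $J_*>T$, then $\rho_{J_*}\ge1$ and the theorem follows from the trivial error bound $2\Lambda$. Otherwise, (12) holds for all powers of two in $[J_*,T]$. Hence $\hat J\le J_*$, and the error of $\hat r$ is at most $3C_*\rho_{J_*}$.

In the Hölder case, $b_J\le sL_0J^{-\beta}$. Taking $J\asymp(T/\tau)^{1/(2\beta+1)}$ completes the proof. ∎

### A.4 Proof of Proposition 4

Let $\mathbb P_0$ be the law of the network without edges. Let $\mathbb P_v$ be the law with one non-null interaction function $h_{l1}=v$, where $l\ge2$. Using $x\log(x/y)-x+y\le(x-y)^2/y$ and (4), we find

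$$\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\le\Lambda\int_0^T\mathbb E_v(\lambda^1_t-\phi(0))^2dt\le CT\|v\|_2^2.$$

Let $J=\lceil(T/\tau)^{1/(2\beta+1)}\rceil$. For each $l\ge2$ and $j\in[J]$, take $v(u)=c_1\operatorname{dist}(u,\mathbb R\setminus\mathcal B_j)^\beta$, with $c_1\le\min(1,L_0)$. Each divergence is at most $Cc_1^2\tau$.

There are $(K-1)J\ge\frac12(KT/\tau)^{1/3}$ hypotheses, and the logarithm of this number is at least $\tau/4$ for large $T$. By (2), their responses are separated by at least $\kappa c_1(2J)^{-\beta}$. Fano's inequality proves the first claim when $c_1$ is small. The second follows in the same way from the $K-1$ hypotheses $h_{l1}\equiv\theta$. ∎

### A.5 Proof of Theorem 5

Run Algorithm 1 with $S=\emptyset$, $R=B$, $p_0=0$, $\gamma=0$, $M=\lfloor T/3\rfloor$ and $n=\lceil\log_2(C/\theta)\rceil$. Condition (5) holds.

Fix $t\in I_i$. With probability at least $e^{-2\Lambda}/(\Lambda J)$, the measures $\Pi^m$, $m\in\{k,l\}$, have exactly one point in total in $[t-1,t)$, which belongs to $\Pi^l$, has lag in $\mathcal B_j$ and has mark at most $1/\Lambda$. By (H2), this point is kept. Independently, Markov's inequality gives

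$$\sum_{m\notin\{k,l\}}\langle|h_m|,\pi^m_t\rangle\le2\Lambda B$$

with probability at least $1/2$. The sign argument leading to (10), together with the slope bound in (H2), now yields

$$\|d_l\|_2\ge c_2(\|h_l\|_2-b_J),\qquad c_2=\kappa e^{-2\Lambda-2\Lambda B-B}/(2\Lambda).$$

For $C$ large, the assumptions and Lemma 10(b) give $\|\hat d_l-d_l\|_2\le c_2\theta/4$ and $b_J<\theta/2$. Selecting the nodes with $\|\hat d_l\|_2>c_2\theta/4$ proves the theorem. ∎

### A.6 Proof of Theorem 6

**Lower bound.** Single-index models with finitely supported covariates are generally not identified (see Horowitz, 2009). Event counts are unbounded, but they grow so slowly that a quantitative form of this obstruction remains.

Let $\phi(x)=\frac12+\sigma(x/2)$. Choose a smooth 1-periodic function $\zeta$ with $\zeta(x)=x$ on $[0,1/8]$, $|\zeta|\le1/4$ and $-1/2\le\zeta'\le1$. Put $\tilde\phi(x)=\phi(x+\zeta(x))$. Both links satisfy (H0) and (H2) with $\kappa=1/20$.

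Let $L=\lceil2\log T/\log\log T\rceil$ and $\delta=1/(8L)$. Consider the two networks

$$(\phi_1,h_{11},h_{21})=(\phi,1,2\delta)\qquad\text{and}\qquad(\phi_1,h_{11},h_{21})=(\tilde\phi,1,\delta),$$

in which all other interaction functions vanish and all other links equal $\phi$. For integers $n_1\ge0$ and $0\le n_2\le L$,

$$\tilde\phi(n_1+\delta n_2)=\phi(n_1+2\delta n_2).$$

When driven by the same Poisson measures, the two networks therefore coincide until node 2 has more than $L$ events in one window. Node 2 is a unit-rate Poisson process. Covering all windows by at most $T+1$ intervals of length 2 shows that this happens before $T$ with probability at most $(T+1)2^L/L!$, which tends to zero. The total variation distance between the two laws thus tends to zero, while their normalised interactions differ by $\delta$. This proves the lower bound.

**Upper bound.** Take $k=1$, $L=\lfloor c\log T/\log\log T\rfloor$ with $c$ small, and $J=\lceil(4LL_0)^{1/\beta}\rceil$. Let $\bar h\in\mathbb R^{KJ}$ collect the bin averages of the $h_{l1}$. These are within $1/(4L)$ of the functions.

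For $a\in\mathbb N^{KJ}$ with $|a|_1\le2L$, let $\mathcal C_a$ be the set of configurations with bin counts $a$. On $\mathcal C_a$, the argument of $\phi_1$ is within $1/2$ of $\bar h\cdot a$. Prescribing all Poisson points in the window, with marks at most $1/\Lambda$, gives

$$\mathbb P_i(\xi_t\in\mathcal C_a)\ge e^{-K\Lambda}(2L\Lambda J)^{-2L}\ge T^{-1/8}$$

for $c$ small and $T$ large. There are at most $(KJ+1)^{2L}\le T$ such cells.

Use a run of $\lfloor T/3\rfloor$ blocks. By Azuma's inequality, the time spent in each cell is at least $T^{7/8}/5$. By Bernstein's inequality, $\hat\lambda(\mathcal C_a)$ is then within $T^{-1/4}$ of the interval

$$\big[\phi_1(\bar h\cdot a-\tfrac12),\ \phi_1(\bar h\cdot a+\tfrac12)\big].$$

On $[-2LB,2LB]$ we have $\phi_1'\ge\kappa e^{-2LB}>2T^{-1/4}$. Hence $v=\bar h$ satisfies

$$\|v\|_\infty\ge\tfrac12,\qquad v\cdot(a'-a)\ge2\ \Longrightarrow\ \hat\lambda(\mathcal C_{a'})>\hat\lambda(\mathcal C_a)\quad\text{for all }a,a'. \tag{13}$$

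Choose any $\hat v$ satisfying (13), or any nonzero vector if there is none. The choice depends only on a finite ordering, so it can be made measurable. Our estimator is the histogram $g=\hat v/\|\hat v\|_\infty$.

Put $f=\bar h/\|\bar h\|_\infty$. Applying (13) to the positive and negative parts of $z$ shows that no $z\in\mathbb Z^{KJ}$ with $|z|_1\le2L$ satisfies both $f\cdot z\ge4$ and $g\cdot z\le-4$.

Suppose that $d=\|f-g\|_\infty>0$. Restrict to at most three coordinates at which $\|f\|_\infty$, $\|g\|_\infty$ and $d$ are attained. Let $\hat f$ and $\hat g$ be the Euclidean normalisations of the restrictions. Their supremum norms are at least $1/\sqrt3$, so $d\le2\sqrt3\,|\hat f-\hat g|_2$. The unit vector $y=(\hat f-\hat g)/|\hat f-\hat g|_2$ therefore satisfies

$$f\cdot y\ge\frac d{4\sqrt3},\qquad g\cdot y\le-\frac d{4\sqrt3}.$$

Round $Ly$ towards zero to obtain an integer vector $z$. Then $|z|_1\le2L$, and rounding changes each scalar product by at most 3. It follows that $Ld/(4\sqrt3)-3<4$, so $d\le49/L$.

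Finally, $f$ is within $1/(2L)$ of $h^\circ$. The exceptional event has probability at most $1/T$, and the loss is at most 2. The risk is therefore $O(1/L)$. ∎

### A.7 Proof of Proposition 1

Put $\varrho=\zeta\sigma'/\sigma$. For $\phi=\sigma+\varepsilon\zeta$,

$$\nabla Q_\phi(0,1,0)=\varepsilon\,\mathbb E[\varrho(n_1)(1,n_1,n_2)].$$

Given $n_1=m$, the count $N^1[t-u-1,t-u)$ is the sum of independent $\mathrm{Bin}(m,1-u)$ and $\mathrm{Poi}(u)$ variables. Hence $\mathbb E[n_2\mid n_1=m]=g(m)+O(\varepsilon)$, where

$$g(m)=\int_0^1\mathbb E\,\sigma\big(\mathrm{Bin}(m,1-u)+\mathrm{Poi}(u)\big)\,du.$$

The function $g$ is bounded and strictly increasing on $\mathbb N$, so one of its second differences is nonzero. We can therefore choose $\zeta$, vanishing at all but three consecutive integers, such that

$$\mathbb E\varrho(n_1)=\mathbb E[n_1\varrho(n_1)]=0,\qquad\mathbb E[g(n_1)\varrho(n_1)]=1.$$

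Then $\nabla Q_\phi(0,1,0)=(0,0,\varepsilon+O(\varepsilon^2))$. Since $\zeta$ has compact support, $\phi$ is positive and increasing for small $\varepsilon$.

The pair $(n_1,n_2)$ has full support in $\mathbb N^2$, so $(0,1,0)$ is the unique maximiser of $Q_\sigma$. The Poisson coupling and dominated convergence show that $Q_\phi\to Q_\sigma$ uniformly on $\Theta$ as $\varepsilon\to0$. All maximisers of $Q_\phi$ therefore tend to $(0,1,0)$.

The Hessian of $Q_\sigma(\cdot,\cdot,0)$ at $(0,1)$ is minus a nonsingular Fisher information matrix. For small $\varepsilon$, the function $Q_\phi(\cdot,\cdot,0)$ is thus strictly concave on a fixed ball around $(0,1)$, and $(0,1)$ is its only critical point there. A maximiser of $Q_\phi$ with $b=0$ would have to equal $(0,1,0)$. This is impossible, because $\partial_bQ_\phi(0,1,0)\ne0$. ∎
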